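# The Optimal Spatial Convergence Exponent of Federated Learning in Cooperative Large-Scale Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Li, Lau, Gong and Huang showed that federated edge learning (FEEL) in one cell of a Poisson cellular network brings the averaged squared gradient norm to $O(N^{-1/2})$ in $N$ rounds. We determine how far this rate can be improved when other cells may join the task, with inter-cell interference as the only connection between cells. We assume static devices, independent Rayleigh fading, path-loss exponent $\alpha>2$, receiver noise and a per-round energy limit. Losses are smooth and possibly nonconvex, and each device obtains one fresh stochastic gradient per round. The model dimension lies between $N$ and a fixed power of $N$, and a round has one channel use per parameter. The optimal worst-case rate is then $N^{-\kappa+o(1)}$, where

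$$\kappa=1\quad(2<\alpha\le4),\qquad\qquad \kappa=\frac34+\frac1{4(\alpha-3)}\quad(\alpha>4).$$

The lower bound holds for arbitrary coding, relaying and learning rules, even with advance channel knowledge and unlimited backhaul that crosses one cell boundary per round. The matching protocol needs no backhaul and uses the fading coefficients only after each transmission.

## I. Introduction

Federated edge learning trains a model from gradients that devices upload over a wireless channel. In a large network, each upload also reaches the *base stations* (BSs) of other cells. Lin et al. [1] studied this effect for Poisson-distributed devices and introduced the *spatial convergence rate* of a typical cell. Their bounds for digital and analog transmission both decay as $N^{-1/2}$, and the network parameters affect only the constant.

For a fixed set of devices, the exponent $1/2$ is optimal even with perfect links [2]. An infinite network, however, has infinitely many devices, and interference gives each of them a weak link to every BS. This raises the question of how fast the typical cell can learn when those links are used on purpose.

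Existing lower bounds do not answer it. Those for over-the-air estimation and optimization concern a single receiver [3], [4]. Those for decentralized learning concern graphs of separate links with given delays [5] or bandwidths [6]. On a planar mesh with unit delays, the formula of Tyurin and Richtárik [5] gives the rate $N^{-3/4}$, optimal up to a logarithm among zero-respecting methods. Such graph models omit the gain from combining many weak signals.

That gain is well known in wireless scaling laws. Hierarchical cooperation was introduced for throughput in [7], and its delay was studied in [8]. Nokleby et al. [9] gave a hierarchical averaging scheme that is nearly optimal in time and energy for $\alpha<4$ when all channel phases coincide. Beamforming with growing hop lengths appears in [10]. Power-law interactions also produce superlinear propagation in percolation [11] and in quantum systems [12], which suggested the approach taken here. To our knowledge, the optimal learning rate of a network with power-law interference has not been determined.

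We determine its exponent under the model of Section II, which has static devices, Rayleigh fading, receiver noise, fresh stochastic gradients, and a dimension between $N$ and a fixed power of $N$. Define

$$\kappa=\frac34+\frac1{4\max\{1,\alpha-3\}}.\tag{1}$$

The findings are as follows.

- **Limit for arbitrary protocols.** For $\alpha>4$, no protocol improves on $N^{-\kappa}$ by more than a polylogarithmic factor, at any of its iterates (Theorem 1). For $\alpha\le4$, the lower bound $1/N$ is immediate from the metric.
- **Achievability.** For every $\alpha>2$ and $\epsilon>0$, a spread-spectrum protocol attains $N^{-\kappa+\epsilon}$, even if all devices outside the protocol interfere at full power (Theorem 2).
- **Learning latency.** Accuracy $\varepsilon_0$ takes $\varepsilon_0^{-1/\kappa+o(1)}$ rounds. This is polynomially fewer than the $\varepsilon_0^{-2}$ of [1] and the $\varepsilon_0^{-4/3}$ of an ideal mesh.

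Section II gives the models and metrics. Section III presents the lower bound, Section IV the protocol, and Section V concluding remarks. The longer proofs are in the appendices.

## II. Models and Metrics

### A. Network Topology Model

As in [1], BSs $\{Y\}$ sit at the centers of hexagonal cells, and the typical BS is $Y_0=0$. We take the cell diameter as the unit of length. Devices $\{X\}$ form a Poisson point process $\Phi$ of density $\lambda_{\rm d}>0$. Their positions stay fixed, which is the low-mobility case of [1].

### B. Federated Learning Model

A task is a per-sample loss $f(w;\xi)$ on $\mathbb R^S$ together with a sample distribution. Write $F(w)=\mathsf E f(w;\xi)$. For fixed $L,\Delta,\sigma>0$, the class $\mathcal F$ consists of the tasks that satisfy the following assumptions.

**Assumption 1 (Lower Bound).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

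**Assumption 3 (Variance Bound).** For all $w$, $\mathsf E\nabla f(w;\xi)=\nabla F(w)$ and $\mathsf E\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.

A protocol enlists any finite set of devices and BSs, which may depend on $\Phi$ and $N$. In each round, every enlisted device queries one point $w$ and obtains $\nabla f(w;\xi)$ for a fresh independent sample $\xi$. This is the only access to the task. Throughout,

$$N\le S\le N^{\nu}\quad\text{for an arbitrary fixed }\nu\ge1.\tag{2}$$

### C. Uplink Transmission Model

After the queries of round $n$, device $X$ sends a vector $\mathbf s_X^{(n)}\in\mathbb C^S$ with $\|\mathbf s_X^{(n)}\|^2\le SP$, where $P>0$. BS $Y$ receives

$$\mathbf y_Y^{(n)}=\sum_{X\in\Phi}h_{YX}^{(n)}|X-Y|^{-\alpha/2}\,\mathbf s_X^{(n)}+\mathbf n_Y^{(n)}.\tag{3}$$

All fading coefficients and noise entries are independent $\mathcal{CN}(0,1)$ variables. The round ends with an error-free downlink from each BS to the devices of its own cell.

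Queries, signals and downlink messages are arbitrary functions of what the party knows. All parties know $\Phi$ and a common random seed, and they learn the fading coefficients of a round after its uplink. Devices that are not enlisted either stay silent or send independent equiprobable symbols $\pm\sqrt P$. Our results hold in both cases.

Besides letting other cells participate, this model differs from [1] in two respects. We keep the phases of the fading, because several BSs listen. We also keep the receiver noise, because cooperating cells could otherwise remove every impairment.

The lower bound is proved for an *enhanced network* with three further abilities:

- All fading coefficients are known in advance.
- Each cell is a single agent that pools the knowledge of its BS and devices. The queries of a round are still made simultaneously.
- In each round, adjacent cells exchange their previous knowledge and their new gradients over an unlimited backhaul.

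### D. Learning Performance Metrics

The typical BS holds a model $w^{(n)}$ after round $n$, with $w^{(0)}=0$. Following [1], but counting all rounds, we set

$$\bar g_0(N)=\mathsf E\left[\frac1N\sum_{n=0}^{N-1}\|\nabla F(w^{(n)})\|^2\,\middle|\,\Phi\right].$$

The *spatial convergence criterion* is $\Pr(\bar g_0(N)>\varepsilon_0)\le\delta$. The *learning latency* $N^\star$ is the least $N$ for which some protocol meets this criterion on every task in $\mathcal F$.

We write $\Lambda=\ln N$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\alpha,\lambda_{\rm d},P,L,\Delta,\sigma,\nu$ and, in Section IV, on $\epsilon$. Limits are taken as $N\to\infty$, uniformly over (2).

## III. Limit on Spatial Convergence for Arbitrary Protocols

In this section $\alpha>4$ unless stated otherwise. We first bound what a cell can learn from a distance in a given time. We then construct a task that forces the network to pay this delay many times.

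### A. Propagation of Information

Let $\mathcal B(Y,\rho)$ be the set of cells whose BSs are within distance $\rho$ of $Y$. The next lemma is a version, with a guard gap, of the power-transfer bound in [7].

**Lemma 1 (Energy Across a Gap).** *Fix $c_0\ge1$. With probability $1-o(1)$ over $\Phi$ and the fading, the following hold.*

*(a) The cell of every BS $Y$ contains at most $\ln(N+|Y|)$ devices.*

*(b) Take any round $n\le N$, any BS $Y$ with $|Y|\le N^{c_0}$, and any integers $0\le\rho\le N^{c_0}$ and $1\le\ell\le N^{c_0}$. Whatever the devices outside $\mathcal B(Y,\rho+\ell)$ send, their contributions to (3) at the BSs of $\mathcal B(Y,\rho)$ have total energy at most*

$$CS(\rho+\ell)\,\ell^{3-\alpha}\Lambda^3.$$

*Proof.* See Appendix A. ∎

We apply this to a cut that moves with time, as in the theory of dynamic flows [13]. The *state* of a cell at time $n$ is everything it knows after round $n$. The *cone* with apex $(Y,n_1)$, base time $n_0$ and slope $\ell$ is the family

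$$\mathcal A_n=\mathcal B\big(Y,(n_1-n)\ell\big),\qquad n_0\le n\le n_1.$$

A query of round $n\in(n_0,n_1]$ is *in the cone* if it is made in $\mathcal A_{n-1}$. To *seal* the cone, delete from (3), in each such round and at each BS of $\mathcal A_n$, all terms from devices outside $\mathcal A_{n-1}$.

Cells adjacent to $\mathcal A_n$ belong to $\mathcal A_{n-1}$. Hence, given $\Phi$ and the fading, the states in a sealed cone depend only on the states at time $n_0$, the answers to queries in the cone, the receiver noise, the seed and the interferers' symbols. If $n_1-n_0\le\tau$, Lemma 1 bounds the total deleted energy by

$$CS\tau^2\ell^{4-\alpha}\Lambda^3.\tag{4}$$

The effect of this deletion is controlled by a standard change of measure.

**Lemma 2 (Change of Measure).** *Let $\mathsf P$ and $\mathsf Q$ be laws of a sequential experiment. Suppose their conditional laws agree except at finitely many steps $t$. At those steps, suppose the observation is real Gaussian with identity covariance and the conditional means differ by $d_t$, a function of the past. If $\sum_t\|d_t\|^2\le\mathcal E$ on every trajectory, then every event $E$ satisfies*

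$$\mathsf P(E)\le e^{\mathcal E/2}\sqrt{\mathsf Q(E)}.$$

*Proof.* Let $\zeta_t$ be the standard Gaussian innovations under $\mathsf Q$. Then

$$\Big(\frac{d\mathsf P}{d\mathsf Q}\Big)^2=\exp\Big(\sum_t\big(2\langle d_t,\zeta_t\rangle-2\|d_t\|^2\big)\Big)\exp\Big(\sum_t\|d_t\|^2\Big).$$

The first factor has $\mathsf Q$-mean one and the second is at most $e^{\mathcal E}$. Apply the Cauchy–Schwarz inequality. ∎

### B. A Hard Learning Task

We use the idea of a chain of hidden directions from [2], [14]. Here each link of the chain must cost order $S$ bits, since shorter messages travel farther in the same time. A lower bound in which the dimension multiplies the accuracy cost was recently obtained for zeroth-order oracles [15]. In our construction, all links share one block of about $S/2$ coordinates, and small auxiliary blocks record the progress.

Let $d=\lfloor S/2\rfloor$ and $d'=\lfloor d/T\rfloor$, where $T$ is the chain length. Split $w$ into $x\in\mathbb R^d$, blocks $v_1,\dots,v_T\in\mathbb R^{d'}$, and leftover coordinates. Fix three smooth functions on $[0,\infty)$:

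- $\beta$ is nonincreasing, equals $1$ on $[0,\frac14]$, and vanishes on $[\frac13,\infty)$.
- $\psi$ is nonincreasing, is constant near $0$, vanishes on $[\frac12,\infty)$, and has $\psi'\le-1$ on $[\frac14,\frac13]$.
- $\chi$ satisfies $\chi(r)=r$ for $r\le2$ and $0\le\chi'\le1$, and is constant on $[3,\infty)$.

In any dimension, put $\Pi(x)=\chi(\|x\|)x/\|x\|$ and $\Pi(0)=0$. Then $\|\Pi\|\le3$ and $\|D\Pi\|\le1$, and the second derivative of $\Pi$ is bounded independently of the dimension.

For unit vectors $u_i\in\mathbb R^d$ and $e_i\in\mathbb R^{d'}$, define

$$b_i=\beta(\|v_i-e_i\|),\qquad a_i=(1-b_i)\prod_{j<i}b_j,$$

$$V_i=\langle u_i,\Pi(x)\rangle+\beta(\|x-u_i\|)\big(3+\langle e_i,\Pi(v_i)\rangle\big),$$

$$U(w)=\tfrac12\|w\|^2-\sum_{i=1}^Ta_iV_i-C_1\sum_{i=1}^T\psi(\|v_i-e_i\|).\tag{5}$$

Thus locating $u_i$ exposes $e_i$, and moving $v_i$ to $e_i$ activates the next link. The per-sample loss $U(w;\xi)$ replaces $u_i$, in the first term of $V_i$ only, by

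$$\hat u_i=u_i+\varsigma\,\xi_i/\sqrt d,$$

where $\varsigma>0$ and $\xi_1,\dots,\xi_T$ are independent $\mathcal N(0,I_d)$ vectors.

Call $w$ *$i$-ordinary* if $\|x-u_i\|>\frac12$ and $\|v_j-e_j\|>\frac12$ for all $j\ge i$.

**Lemma 3 (Properties of the Task).** *There are absolute constants $C_1$ and $C_0$ such that the following hold.*

*(a) $\|\nabla^2U\|\le C_0$ and $U(0)-\inf U\le C_0T$. The stochastic gradient is unbiased and has variance at most $C_0\varsigma^2$.*

*(b) If $\|v_T-e_T\|>\frac12$, then $\|\nabla U(w)\|\ge\frac14$.*

*(c) At $i$-ordinary points, $\nabla U(w;\xi)=\nabla U_i(w)$ for a function $U_i$ determined by $\hat u_i$ and $(u_j,e_j,\hat u_j)_{j<i}$.*

*Proof.* See Appendix B. ∎

### C. The Lower Bound

**Theorem 1 (Limit on Spatial Convergence).** *Let $\alpha>4$ and assume (2). For every protocol on the enhanced network, there is a task in $\mathcal F$ such that, with probability $1-o(1)$,*

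$$\min_{0\le n<N}\|\nabla F(w^{(n)})\|^2\ge N^{-\kappa}\Lambda^{-C}.$$

*For this task, $\Pr\big(\bar g_0(N)\ge\frac12N^{-\kappa}\Lambda^{-C}\big)=1-o(1)$. The constant $C$ and the $o(1)$ terms do not depend on the protocol.*

*For every $\alpha>2$, there is also a task in $\mathcal F$ with $\bar g_0(N)\ge2L\Delta/N$ for all protocols.*

*Proof.* See Appendix C. ∎

The exponent has a simple explanation. By (4), little information enters a cone of duration $\tau$ once its slope exceeds $\tau^{2/(\alpha-4)}$. A cone of that slope contains about $\tau^{3+4/(\alpha-4)}$ queries. A task with squared gradient norm of order $1/T$ has $T$ links, and each needs about $T$ queries. Solving $T=\tau^{3+4/(\alpha-4)}$ and $N=T\tau$ gives $T=N^\kappa$.

**Remark 1 (Role of Distant Interference).** Suppose all links longer than a fixed range are removed from (3). Cones of a large constant slope are then already sealed. The same proof with $\tau=\lceil N^{1/4}\rceil$ gives the lower bound $cN^{-3/4}\Lambda^{-2}$, even with the backhaul. The second term of (1) is therefore due entirely to the far tail of the path loss.

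## IV. Spatial Convergence with Multi-Cell Cooperation

We return to the network without enhancements and allow any $\alpha>2$. The protocol runs mini-batch gradient descent over a region that grows with $N$.

### A. Nodes and Blocks

Fix $0<\epsilon\le\frac14$ and choose the following parameters:

- $M=\lceil N^{\epsilon/(\alpha+11)}\rceil$.
- $q$ is the least integer with $q\ge N^{1-\kappa}$ and $q\equiv1\pmod M$.
- $m\ge0$ is the least integer with $q^3M^{2m}\ge N^\kappa$.

For large $N$, the number $m$ is bounded, $q\le2N^{1/4}$, and $q^2M^{2m}\le N^2$. We use the levels $0\le k<\max\{m,1\}$. They satisfy

$$\varrho_k:=\min\{1,M^{-k(\alpha-4)}\}\ge q^{-2}.\tag{6}$$

This is clear if $k=0$ or $\alpha\le4$. Otherwise, the minimality of $m$ gives $M^{2k}<N^{4\kappa-3}=N^{1/(\alpha-3)}$, so $M^{k(\alpha-4)}<N^{2(1-\kappa)}\le q^2$.

Tile the plane with squares of side $\Lambda$, indexed by $z\in\mathbb Z^2$, with $Y_0$ in tile $0$. Call a cell *usable* if it contains a device but has none within distance $\frac14$ of its BS. Cells are usable independently with a fixed positive probability. Hence, with probability $1-o(1)$, every tile with index in

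$$\mathcal Z=\{0,\dots,qM^m-1\}^2$$

contains a usable cell. Choose one such cell and one of its devices. That device and its BS $Y_z^{\rm node}$ form *node* $z$. The device learns what its BS receives through the downlink.

With probability $1-o(1)$, no device lies within $1/\Lambda$ of $Y_0$, and Lemma 1(a), which does not involve $\alpha$, holds. On these events,

$$\sum_{X\in\Phi}|X-Y|^{-\alpha}\le C\Lambda^{\alpha+1}\quad\text{at }Y_0\text{ and at the BS of every node}.\tag{7}$$

Fix such a $\Phi$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability, given $\Phi$, decays faster than every power of $N$.

A *level-$k$ block* is a set of nodes $z+\{0,\dots,M^k-1\}^2$ with $z\in\mathcal Z_k:=\mathcal Z\cap M^k\mathbb Z^2$. Node $z$ is its *head*. A *word* is an integer of $O(\Lambda)$ bits.

### B. Aggregation Through Interference

A *level-$k$ exchange* is the following operation. Each level-$k$ block $A$ has a vector of $p$ words, known to all its nodes. Each level-$k$ block $B$ has a list of at most $M^2$ such blocks, each at most $M$ blocks away in either coordinate. All nodes of $B$ must learn the sum of the vectors on its list.

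**Lemma 4 (Exchange Between Blocks).** *If $p\le S\varrho_k\Lambda^{O(1)}$, a level-$k$ exchange can be completed w.o.p. in $M^{\alpha+5}\Lambda^{O(1)}$ rounds.*

*Proof.* See Appendix D. ∎

The recursion behind Lemma 4 follows the hierarchical principle of [7], [9]. The lemma says that a hop over $M^k$ tiles takes almost no time, provided it carries only a fraction $\varrho_k$ of the model. We therefore cut the model into $q^2$ pieces and move them side by side, in the reduce-scatter pattern of parallel computing [16].

**Lemma 5 (Network-Wide Aggregation).** *Suppose each node holds $S+1$ words. Then w.o.p. all nodes and $Y_0$ learn the sum over $\mathcal Z$ within $qM^{\alpha+8}\Lambda^{O(1)}$ rounds.*

*Proof.* See Appendix E. ∎

### C. The Achievable Rate

**Theorem 2 (Spatial Convergence with Cooperation).** *Let $\alpha>2$ and $\epsilon>0$, and assume (2). There is a protocol such that, with probability $1-o(1)$ over $\Phi$,*

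$$\bar g_0(N)\le N^{-\kappa+\epsilon}\quad\text{for every task in }\mathcal F.$$

*The protocol uses no backhaul, and no signal depends on the fading of the round in which it is sent.*

*Proof.* See Appendix F. ∎

**Remark 2 (Learning Latency).** Fix $\delta\in(0,1)$, and let $S$ lie between $\varepsilon_0^{-2}$ and a fixed power of $1/\varepsilon_0$. The last part of Theorem 1 rules out $N<2L\Delta/\varepsilon_0$. For larger $N$ up to $\varepsilon_0^{-2}$, condition (2) holds. The two theorems therefore give

$$N^\star=\varepsilon_0^{-1/\kappa+o(1)},\qquad\varepsilon_0\to0.$$

The network parameters act as follows.

- *(Path-loss exponent)* The latency exponent $1/\kappa$ equals $1$ up to $\alpha=4$. It is $8/7$ at $\alpha=5$ and $6/5$ at $\alpha=6$, and it tends to $4/3$. Stronger attenuation thus slows optimal cooperative learning, whereas it improves the analog bound of [1].
- *(Device density and power)* Neither affects the exponent.
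- *(Empty cells)* The low-mobility guarantees of [1] require $\delta$ to exceed the probability that the typical cell has no active device. Here an empty typical cell still receives the model.

## V. Concluding Remarks

For the model of Section II, the optimal spatial convergence exponent is given by (1), with a transition at $\alpha=4$. Neither advance channel knowledge nor one-hop-per-round backhaul changes it.

The result is a scaling law, and the constants of the protocol are large. Like [1], we neglect propagation delay and the cost of synchronization and channel estimation. We have not determined the subpolynomial factor in the rate. Models with fewer parameters than rounds, fixed local datasets, and correlated line-of-sight phases are also outside our theorems and may have different exponents.

## Appendix A: Proof of Lemma 1

The number $K$ of devices in a cell is Poisson, so $\mathsf Ee^{3K}<\infty$. By Markov's inequality, (a) fails with probability at most $C\sum_Y(N+|Y|)^{-3}=o(1)$. Condition on a $\Phi$ that satisfies (a).

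We use the following case of [17, Thm. 1.5]. Let $\mathbf H$ be a $d_1\times d_2$ matrix with independent centered circular Gaussian entries. If the variances in each row and in each column sum to at most $v$, then

$$\Pr(\|\mathbf H\|\ge t)\le(d_1+d_2)e^{-t^2/(2v)}.\tag{8}$$

Fix $n,Y,\rho,\ell$. For $k\ge0$ put $r=2^k\ell$. Let ring $k$ consist of the cells whose BSs are at a distance in $(\rho+r,\rho+2r]$ from $Y$. It has at most $C(\rho+r)r$ cells, each with at most $K_k=C(k+1)\Lambda$ devices.

Let $\mathbf H_k$ be the channel matrix from the devices of ring $k$ to the BSs of $\mathcal B(Y,\rho)$. The BS of a transmitting cell is more than $r\ge1$ away from each receiver, and its devices are at least half as far. Since $\sum_{|Y'|>r}|Y'|^{-\alpha}\le Cr^{2-\alpha}$ on the BS lattice, we may take $v=CK_kr^{2-\alpha}$. Also $d_1+d_2\le(2^kN)^C$.

Apply (8) with $t^2$ a large constant multiple of $K_kv$. A union bound over $k$ and the polynomially many choices of $(n,Y,\rho,\ell)$ shows that, with probability $1-o(1)$, all these matrices satisfy

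$$\|\mathbf H_k\|^2\le CK_k^2r^{2-\alpha}.$$

Ring $k$ transmits energy at most $CSK_k(\rho+r)r$. The energy received from it is therefore at most

$$CSK_k^3(\rho+r)r^{3-\alpha}\le CS(\rho+\ell)\ell^{3-\alpha}\Lambda^3\,(k+1)^32^{-k(\alpha-4)}.$$

The square roots of these bounds are summable because $\alpha>4$. The triangle inequality gives (b). ∎

## Appendix B: Proof of Lemma 3

**(a)** For constants $|\theta_i|\le1$, consider $\Theta=\sum_i\theta_ia_i$. It is multilinear in $(b_j)$. Its derivative in $b_k$ is $\prod_{l<k}b_l$ times a number in $[-2,2]$ that depends only on $(b_l)_{l>k}$. Hence, for $j<k$,

$$\Big|\frac{\partial\Theta}{\partial b_k}\Big|\le2\prod_{l<k}b_l,\qquad\Big|\frac{\partial^2\Theta}{\partial b_j\partial b_k}\Big|\le2\prod_{l<k,\,l\ne j}b_l.$$

The function $1-b_j$ is nonnegative and has a bounded Hessian, so $\|\nabla b_j\|^2\le C(1-b_j)$. The $b_j$ depend on disjoint blocks of coordinates. It follows that

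$$\|\nabla\Theta\|^2\le C\sum_ka_k\le C.$$

The block-diagonal part of $\nabla^2\Theta$ has norm at most $C$. The remaining part has squared Frobenius norm at most

$$C\sum_{j<k}(1-b_j)(1-b_k)\prod_{l<k,\,l\ne j}b_l\le C.$$

The last step holds because each summand is the probability that $j$ and $k$ are the first two failures in independent trials with success probabilities $b_l$.

Each $V_i$ has bounded value, gradient and Hessian. The Hessian of $\sum_ia_iV_i$ is

$$\sum_ia_i\nabla^2V_i+\sum_i\big(\nabla a_i\nabla V_i^{\mathsf T}+\nabla V_i\nabla a_i^{\mathsf T}\big)+\sum_iV_i\nabla^2a_i.$$

The first sum is bounded because $\sum_ia_i\le1$. For the second, use the bound on $\nabla\Theta$ with $\theta_i$ proportional to $\langle\nabla V_i,\zeta\rangle$ for a unit vector $\zeta$. For the third, use the bound on $\nabla^2\Theta$ with $\theta_i=V_i(w)/9$. In the same way, $\|\nabla\sum_ia_iV_i\|\le C_2$ for an absolute constant $C_2$. Set $C_1=C_2+3$.

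The last sum in (5) has a bounded block-diagonal Hessian, so $\|\nabla^2U\|\le C_0$. Since $|U(w)-\frac12\|w\|^2|\le CT$, the bound on $U(0)-\inf U$ follows.

The gradient noise is $-\varsigma d^{-1/2}\sum_i\nabla\big(a_i\langle\xi_i,\Pi(x)\rangle\big)$. It is centered and has second moment at most

$$\varsigma^2\sum_i\big(a_i^2+9\|\nabla a_i\|^2/d\big).$$

Averaging $\|\nabla\Theta\|^2\le C$ over independent random signs $\theta_i$ gives $\sum_i\|\nabla a_i\|^2\le C$. This proves the variance bound.

**(b)** If $\|v_j-e_j\|\in[\frac14,\frac13]$ for some $j$, then $\|\nabla_{v_j}U\|\ge C_1-C_2-\frac43\ge1$.

Otherwise every $b_j$ is locally constant and equals $0$ or $1$. Let $i$ be the first index with $b_i=0$, which exists because $b_T=0$. Near $w$ we have $\sum_ja_jV_j=V_i$. There are three cases.

1. If $\|x\|>2$, then $\nabla_xU=x-D\Pi(x)^{\mathsf T}u_i$ has norm at least $1$.
2. If $\|x\|\le2$ and $\|x-u_i\|\ge\frac14$, then $\nabla_xU=(1+t)(x-u_i)$ with $t\ge0$. This uses $\beta'\le0$ and $3+\langle e_i,\Pi(v_i)\rangle\ge0$.
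3. If $\|x-u_i\|<\frac14$, then $\beta(\|x-u_i\|)=1$. The two preceding arguments apply to $v_i$, with $\psi'\le0$ in place of $\beta'\le0$. They give $\|\nabla_{v_i}U\|\ge\min\{1,\|v_i-e_i\|\}>\frac14$.

**(c)** Near an $i$-ordinary point, $\beta(\|x-u_i\|)$ vanishes, and so do $b_j$ and $\psi(\|v_j-e_j\|)$ for $j\ge i$. Define $U_i$ by setting these quantities to zero in $U(\cdot\,;\xi)$. Then $a_j=0$ for $j>i$, and only the listed variables remain. ∎

## Appendix C: Proof of Theorem 1

For the last claim, take $F(w)=\frac L2\|w-w^*\|^2$ with $F(0)=\Delta$. Then $\|\nabla F(0)\|^2=2L\Delta$.

Now let $\alpha>4$ and set

$$\tau=\lceil N^{1-\kappa}\rceil,\qquad\ell=\lceil(\tau^2\Lambda^4)^{1/(\alpha-4)}\rceil,\qquad T=\lceil\tau^3\ell^2\Lambda^2\rceil,\qquad\ell'=\lceil(SN^3)^{1/(\alpha-4)}\rceil.$$

Since $(1-\kappa)\big(3+\frac4{\alpha-4}\big)=\kappa$, we have $N^\kappa\le T\le N^\kappa\Lambda^C$. Thus $T\tau\ge N$. By (2) and $\kappa<1$, we also have $d'\ge N^c$.

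Use the task

$$f(w;\xi)=\frac{\Delta}{C_0T}\,U\Big(\sqrt{LT/\Delta}\;w;\xi\Big),\qquad\varsigma^2=\frac{C_0\sigma^2T}{L\Delta}.$$

It lies in $\mathcal F$ by Lemma 3(a). The scaling multiplies squared gradient norms by $L\Delta/(C_0^2T)$. We work in the coordinates of $U$.

Draw all $u_i$ and $e_i$ independently and uniformly from their unit spheres. For a uniform unit vector $u\in\mathbb R^D$ and a fixed unit vector $\zeta$, the cap bound states that $\Pr(\langle u,\zeta\rangle\ge t)\le e^{-Dt^2/2}$ [18, Lemma 2.2]. If $\|u-x\|\le\frac12$, then $\langle u,x/\|x\|\rangle\ge\sqrt3/2$. Hence, for any $x$ independent of $u$,

$$\Pr\big(\|u-x\|\le\tfrac12\big)\le e^{-3D/8}.\tag{9}$$

Condition on $\Phi$ and the fading in the event of Lemma 1, with $c_0$ large enough to cover all cones below.

The points *named* by a cell at time $n<N$ are its queries for round $n+1$ and, for the typical cell, also $w^{(n)}$. They are functions of its state at time $n$. Put $i(n)=\lfloor n/\tau\rfloor+1\le T$. A point named at time $n$ is *early* if it is not $i(n)$-ordinary. In the *idealized system*, every query named at time $n$ is answered with $\nabla U_{i(n)}$, whether or not it is early.

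**Step 1: One point in the idealized system.** Fix a point named at time $n$ by the cell of a BS $Y$ with $|Y|\le N\ell'$, and let $i=i(n)$. All states at time $n$ are independent of $(e_j)_{j\ge i}$. By (9), the probability that $\|v_j-e_j\|\le\frac12$ for some $j\ge i$ is at most $Te^{-3d'/8}$.

All states at time $n_0=(i-1)\tau$ are independent of $u_i$. Consider the cone with apex $(Y,n)$, base time $n_0$ and slope $\ell$. Define a second law by sealing this cone and removing the mean $u_i$ from $\hat u_i$ in every query in the cone. Under that law, the named point is independent of $u_i$.

The cone contains at most $C\tau^3\ell^2\Lambda$ queries. After normalization to unit variance, each removed mean has squared norm $d/\varsigma^2\le CS/T$. Together with (4), this allows us to apply Lemma 2 with

$$\mathcal E\le CS\big(\tau^2\ell^{4-\alpha}\Lambda^3+\tau^3\ell^2\Lambda/T\big)\le CS/\Lambda.$$

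By (9), the probability that $\|x-u_i\|\le\frac12$ in the idealized system is at most $e^{CS/\Lambda-3d/16}$. So the named point is early with probability at most $e^{-N^c}$.

**Step 2: Return to the real system.** Let $(\mathcal A_n)$ be the cone with apex $(Y_0,N)$, base time $0$ and slope $\ell'$. Let $E$ be the event that, for some $n<N$, a cell of $\mathcal A_n$ names an early point at time $n$. Only polynomially many points are involved, so Step 1 gives $\mathsf P_{\rm ideal}(E)=o(1)$.

Seal this cone in both the real and the idealized system, and drive the two with the same randomness. By Lemma 3(c) and induction on $n$, their states in the cone agree up to and including the first time an early point is named there. Thus $E$ has the same probability $\mathsf Q(E)$ in both sealed systems.

By (4), sealing deletes energy at most $C\Lambda^3/N=o(1)$. Two applications of Lemma 2 give

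$$\mathsf P_{\rm real}(E)\le2\sqrt{\mathsf Q(E)},\qquad\mathsf Q(E)\le2\sqrt{\mathsf P_{\rm ideal}(E)}.$$

Hence $\mathsf P_{\rm real}(E)=o(1)$.

**Step 3: Conclusion.** The typical cell belongs to every $\mathcal A_n$. Outside $E$, each $w^{(n)}$ with $n<N$ has $\|v_T-e_T\|>\frac12$. Lemma 3(b) then gives

$$\|\nabla F(w^{(n)})\|^2\ge\frac{L\Delta}{16C_0^2T}\ge N^{-\kappa}\Lambda^{-C}.$$

Remove the conditioning on $\Phi$ and the fading. By averaging, some fixed choice of $(u_i,e_i)_{i\le T}$ has failure probability $o(1)$. For that task, Markov's inequality shows that the failure probability given $\Phi$ is at most $\frac12$, except on a set of $\Phi$ of probability $o(1)$. This yields the bound on $\bar g_0(N)$. ∎

## Appendix D: Proof of Lemma 4

We use induction on $k$. In a *level-$k$ block sum*, every node holds a vector, and all nodes of each level-$k$ block learn the sum over that block. For $k=0$ there is nothing to do. For $k>0$, perform exchanges at levels $0,\dots,k-1$, where each block lists the $M^2$ blocks inside its parent block. Since $\varrho_k$ is nonincreasing in $k$, the induction hypothesis provides level-$k$ block sums of $S\varrho_k\Lambda^{O(1)}$ words.

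**Transmission.** Write the words of block $A$ in two's complement, as $O(p\Lambda)$ signs. It suffices for $B$ to learn, for each bit position, the sum of the signs $\omega_A$ over its list.

To send $\omega_A$, all nodes of $A$ transmit $\sqrt P\,\omega_A\mathbf c_A$. Here $\mathbf c_A$ is a fresh uniform sign sequence, taken from the common seed, of length

$$G=\lceil M^{\alpha+5}/\varrho_k\rceil.$$

By (2) and (6), $G\le S$. All blocks transmit simultaneously, and a round carries $\lfloor S/G\rfloor$ bit positions. Each position is repeated in $\lceil\Lambda^2\rceil$ different rounds. This takes $M^{\alpha+5}\Lambda^{O(1)}$ rounds in total.

**Good rounds.** Fix $B$ and a block $A$ on its list. In one round, the channel from $A$ to the BSs of $B$ is the vector $\mathbf g$ with entries

$$g_z=\sqrt P\sum_{X\in A}h_{Y_z^{\rm node}X}\,|X-Y_z^{\rm node}|^{-\alpha/2},\qquad z\in B.$$

These $M^{2k}$ entries are independent complex Gaussians, each of variance at least $cM^{2k}(M^{k+1}\Lambda)^{-\alpha}$. With probability at least $\frac12$, at least half of the $|g_z|^2$ exceed their medians. In that case,

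$$\|\mathbf g\|^2\ge c\varrho_kM^{-\alpha}\Lambda^{-\alpha}.\tag{10}$$

Let $\mathbf g_j$ be the channel vectors of the other blocks and of the interferers. They are independent of $\mathbf g$. By (7), the quantity

$$I=\sum_j|\mathbf g^*\mathbf g_j|^2/\|\mathbf g\|^2$$

has mean at most $C\Lambda^{\alpha+1}$. Call the round *good* for $(A,B)$ if (10) holds and $I$ is at most four times this bound. Rounds are good independently, each with probability at least $\frac14$. So w.o.p. every pair and bit position has a good round. The nodes can identify the first one from the past fading.

**Combining.** In that round, let $\mathbf y_z$ be the $G$ relevant samples received by node $z$, and set

$$\hat\omega_A=\sum_{z\in B}\operatorname{Re}\frac{\bar g_z\,\mathbf c_A^{\mathsf T}\mathbf y_z}{G\|\mathbf g\|^2}.\tag{11}$$

Given the fading, $\hat\omega_A-\omega_A$ is a weighted sum of independent signs plus Gaussian noise. It is sub-Gaussian with variance proxy at most

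$$\frac{I+1}{G\|\mathbf g\|^2}\le\Lambda^CM^{-5}.$$

Hence w.o.p. all these errors are below $1/(10M^2)$. The sum of $\hat\omega_A$ over the list of $B$ is then within $\frac1{10}$ of the integer $\sum_A\omega_A$.

By (11), that sum consists of one locally computable term for each node of $B$. These terms are w.o.p. at most $N^C$ in magnitude. Indeed, (10) holds, and given the transmitted symbols, each received sample is Gaussian with variance at most $\Lambda^C$ by (7).

Each node rounds its term to a multiple of $1/(10N^2)$, which makes it one word. A single level-$k$ block sum of $O(p\Lambda)$ words adds these terms for all bit positions. The total error is below $\frac12$, so rounding recovers every $\sum_A\omega_A$ exactly.

The depth of the recursion is bounded, so all accumulated factors remain $\Lambda^{O(1)}$. ∎

## Appendix E: Proof of Lemma 5

Split the $S+1$ coordinates into $q^2$ pieces indexed by $(\mathbb Z/q\mathbb Z)^2$, each with at most $3S/q^2$ coordinates. By (6), Lemma 4 applies to one piece at every level. It applies to the full vector at level $0$.

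In a *level-$k$ hop*, the heads simultaneously pass one piece each to the adjacent head in a common direction. To do this, first spread each piece over its block by a block sum in which the other nodes contribute zero. Then perform one exchange. A hop takes $M^{\alpha+5}\Lambda^{O(1)}$ rounds.

**Step 1: Local sums.** Partition $\mathcal Z$ into aligned $q\times q$ squares. In each square, accumulate full vectors along the rows and then along one column, and pass the result back. After $O(q)$ level-$0$ exchanges, every node knows the sum over its square.

**Step 2: Merging.** We establish the following statement for $k=0,\dots,m$.

> Each $z\in\mathcal Z_k$ holds piece $z\bmod q$ of the sum over the aligned square of side $qM^k$ that contains $z$.

Step 1 gives the case $k=0$. Let $z\in\mathcal Z_{k+1}$. Its square of side $qM^{k+1}$ has $M^2$ subsquares of side $qM^k$. Each subsquare contains exactly one point $z+qM^ku$ with $u\in\mathbb Z^2$, and $\|u\|_\infty<M$. That point lies in $\mathcal Z_k$ and is congruent to $z$ modulo $q$, so it holds the piece that $z$ needs.

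For each $u$ in turn, move all these pieces by $-qM^ku$, first horizontally and then vertically. All pieces make the same moves, so no two meet. Each $u$ takes at most $2qM$ level-$k$ hops, for a total of $O(qM^3)$. Each $z$ then adds the pieces it has received.

**Step 3: Distribution.** We have $\mathcal Z_m=M^m\{0,\dots,q-1\}^2$. Since $\gcd(M,q)=1$, this set contains every residue modulo $q$ exactly once. Thus each piece of the total is held by one node.

Run the routes of Step 2 backward, copying instead of adding. Every node $z$ obtains piece $z\bmod q$ of the total. Pad the pieces with zeros and repeat Step 1, which gives every node the full total.

Finally, node $0$ sends the total to $Y_0$. The level-$0$ argument of Appendix D applies because (7) holds at $Y_0$. Altogether there are $O(qM^3)$ hops and exchanges, and a union bound completes the proof. ∎

## Appendix F: Proof of Theorem 2

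We may assume $\epsilon\le\frac14$. Fix $\Phi$ as in Section IV-A. Divide time into epochs of $t=q\lceil M^{\alpha+9}\rceil$ rounds, and put $J=\lceil N/t\rceil$. For large $N$,

$$t\le CN^{1-\kappa}M^{\alpha+10}\le N.$$

In epoch $j$, every node averages $q$ stochastic gradients at the common model $w_j$, where $w_0=0$. It rounds each coordinate to a multiple of $1/(NS)$. The network then uses Lemma 5 to compute the mean $\hat g_j$ of these vectors, and sets

$$w_{j+1}=w_j-\hat g_j/L.$$

The typical BS outputs $w^{(n)}=w_{\lfloor n/t\rfloor}$. A node whose average has norm above $N^2$ sends zero instead and raises a flag in coordinate $S+1$. After a flag, the typical BS outputs $0$ in all remaining rounds. Thus only words are ever transmitted.

First consider the reference process, which has no flags and no decoding errors. Its batch size is $q^3M^{2m}\ge N^\kappa$, so

$$\mathsf E\|\hat g_j-\nabla F(w_j)\|^2\le2\sigma^2N^{-\kappa}+2N^{-2}\le CN^{-\kappa}.$$

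Assumption 2 gives

$$F(w_{j+1})\le F(w_j)-\frac1{2L}\|\nabla F(w_j)\|^2+\frac1{2L}\|\hat g_j-\nabla F(w_j)\|^2.$$

Summing over $j$ and using Assumption 1, we obtain

$$\sum_{j<J}\mathsf E\|\nabla F(w_j)\|^2\le2L\Delta+CJN^{-\kappa}.\tag{12}$$

By (12), the second moments of one node's averages sum to at most $CN$ over all epochs. There are at most $N^2$ nodes, so Markov's inequality bounds the probability of a flag by $C/N$. After a flag, the squared gradient norm is $\|\nabla F(0)\|^2\le2L\Delta$. Flags therefore add $O(1/N)$ to $\bar g_0(N)$.

Decoding errors have superpolynomially small probability. Since updates consist of words, the outputs and their gradients always have norm at most $N^C$. Decoding errors therefore add $o(1/N)$.

Using (12) and $Jt\le2N$, we conclude that, for large $N$,

$$\bar g_0(N)\le\frac tN\big(2L\Delta+CJN^{-\kappa}\big)+\frac CN\le CM^{\alpha+10}N^{-\kappa}\le N^{-\kappa+\epsilon}.\qquad∎$$
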